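# The Price of an Unweighted Target Population in Kernel Optimal Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

When treated and control units overlap poorly, analysts often change the target population. Kallus and Santacatterina (2019) choose it by minimizing the worst-case conditional mean squared error (CMSE), either over weighted populations (KOWATE) or over unweighted subsamples (KOSATE). We determine what the second restriction costs, assuming a common kernel and noise variance in the two arms. Let $n$ be the sample size, $D$ a bound on the rank of the kernel matrix, and $\rho$ a bound on its diagonal divided by the noise variance.

First, for $n$ and $D$ above absolute constants, the largest possible ratio of the two errors is of order $1+\rho\min\{\sqrt D,n^{1/3}\}$. Second, with the quadratic Mahalanobis kernel, growing dimension, and positive but shrinking overlap, KOWATE can have root-CMSE $n^{-1/2}$ while every estimator of every subsample effect has worst-case root-CMSE of order at least $n^{-1/3}$. Third, for fixed $\rho$, the best approximation factor for KOSATE attainable in polynomial time is of order $n^{1/3}$, unless P = NP. Finally, a suitably randomized subsample comes within a factor $1+\rho$ of KOWATE on every design, when the error is averaged over the draw.

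## 1 Introduction

Limited overlap can make the sample average treatment effect (SATE) hard to estimate. One remedy is to discard units and report the effect among those retained (Crump et al., 2009). Another is to report a weighted average effect, such as the overlap-weighted effect, or OWATE (Li et al., 2018). The first is easier to communicate, because its target is a list of people who each count once. We call such a list a *cohort*.

Kallus and Santacatterina (2019), henceforth KS, optimize both remedies using Kernel Optimal Matching (KOM; Kallus, 2020). They minimize the worst-case CMSE jointly over the estimator and its target. Optimizing over weighted targets gives the Kernel Optimal Weighted Average Treatment Effect (KOWATE). Optimizing over cohorts gives the Kernel Optimal SATE (KOSATE). The two behave similarly in their numerical work, although KOSATE is harder to compute. Their theory does not say how close the best cohort must come to the best weighted population, or whether that cohort can be found efficiently.

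In this paper, we answer both questions up to constants, for a common bounded kernel and homoskedastic errors. First, if KOWATE has worst-case CMSE of order $1/n$, then some cohort has worst-case CMSE of order at most $n^{-2/3}$. This exponent cannot be improved by any choice of cohort size or estimator. The lower bound therefore covers every deterministic trimming or matching rule that targets the average effect among the units it retains. Second, even when a much better cohort exists, it is NP-hard to beat the guarantee of a simple rounding of KOWATE by more than a constant factor. Third, the polynomial loss disappears if the cohort is drawn at random and the error is averaged over the draw. The assumptions of KS allow such a draw, but their optimization problem does not use it.

In the next Section we set up the comparison. Section 3 presents the upper and lower bounds. The extremal designs there have no overlap and are not random samples, so Section 4 gives two examples with independent sampling, one of which satisfies positivity. We conclude in Section 5. Related work and all proofs are in the Supplementary Material.

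## 2 Weighted and Unweighted Target Populations

We observe covariates $X_i$, treatments $T_i\in\{0,1\}$ and outcomes $Y_i$ for $n$ units. The treated set $\mathcal T$ and the control set $\mathcal C$ are nonempty. Following KS, we condition on the *design* $H=(X_{1:n},T_{1:n})$ and write $g_t$ for the conditional mean of the potential outcome under treatment $t$.

**Assumption 2.1 (Outcomes).** $Y_i=g_{T_i}(X_i)+\epsilon_i$. Given $H$, the $\epsilon_i$ are independent with mean zero and variance $\sigma^2>0$. In lower bounds we take them to be Gaussian.

**Assumption 2.2 (Common kernel).** The pair $g=(g_0,g_1)$ lies in $\mathcal G=\{g:\|g_0\|^2+\|g_1\|^2\le1\}$, where the norm is that of the reproducing kernel Hilbert space $\mathcal H$ of a kernel $\mathcal K$. The matrix $(\mathcal K(X_i,X_j))_{i,j}$ has diagonal entries at most $\kappa$ and rank at most $D$. We set $\rho=\kappa/\sigma^2$.

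Both assumptions hold throughout. We normalize weights to sum to one. A target is a vector $V$ in the probability simplex $\Delta_n$. Estimation weights $W$ belong to the set $\mathcal W$ of nonnegative vectors that sum to one in each arm. The estimand and estimator are

$$\tau_V=\sum_iV_i\{g_1(X_i)-g_0(X_i)\},\qquad \hat\tau_W=\sum_{i\in\mathcal T}W_iY_i-\sum_{i\in\mathcal C}W_iY_i .$$

A cohort is a nonempty set $A$ of units. Its target is $V^A=\mathbf 1_A/|A|$, and we write $\tau_A=\tau_{V^A}$.

Let $\Phi_i=\mathcal K(X_i,\cdot)$ and $\mu(a)=\sum_ia_i\Phi_i$. Let $W^t$ equal $W$ on arm $t$ and zero elsewhere. By the reproducing property, the worst-case CMSE is

$$\mathfrak C(W,V)=\sup_{g\in\mathcal G}\mathbb E[(\hat\tau_W-\tau_V)^2\mid H]=\|\mu(W^1-V)\|^2+\|\mu(W^0-V)\|^2+\sigma^2\|W\|_2^2 .$$

This is the objective of KS with both penalties equal to $\sigma^2$. To allow arbitrary estimators, we also define

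$$M(V)=\inf_{\hat\tau}\sup_{g\in\mathcal G}\mathbb E[(\hat\tau-\tau_V)^2\mid H].$$

Table 1 lists the errors we compare. As in Assumption 2.5 of KS, a random pair $(W,A)$ is *honest* if it is generated from $H$ and independent randomness.

**Table 1.** Optimal errors for a given design.

| Symbol | Definition | Meaning |
|---|---|---|
| $R_{\rm w}$ | $\min_{W\in\mathcal W,\,V\in\Delta_n}\mathfrak C(W,V)$ | KOWATE |
| $R_k$ | $\min_{W\in\mathcal W,\,\lvert A\rvert=k}\mathfrak C(W,V^A)$ | KOSATE of size $k$ |
| $R_{\rm s}$ | $\min_kR_k$ | KOSATE of the best size |
| $M_{\rm s}$ | $\min_AM(V^A)$ | Best cohort, any estimator |
| $R_{\rm r}$ | $\inf_{\text{honest }(W,A)}\sup_{g\in\mathcal G}\mathbb E[(\hat\tau_W-\tau_A)^2\mid H]$ | Best randomized cohort |

Clearly $M_{\rm s}\le R_{\rm s}$ and $R_{\rm r}\le R_{\rm s}$. Also $R_{\rm w}\le R_{\rm r}$, because by Jensen's inequality replacing $(W,V^A)$ by its mean cannot increase the error. The next Lemma reduces the choice of a cohort to an approximation problem.

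**Lemma 2.1.** For all $W\in\mathcal W$ and $V\in\Delta_n$,

$$\mathfrak C(W,V)=\mathfrak C(W,W/2)+2\|\mu(V-W/2)\|^2 .$$

Hence $R_{\rm w}$ is attained by a pair $(W^*,V^*)$ with $V^*=W^*/2$. Its effective size $\nu=1/\|V^*\|_2^2$ satisfies $1\le\nu\le n$ and $R_{\rm w}\ge4\sigma^2/\nu$.

## 3 The Price of an Unweighted Target

In this Section, we convert the KOWATE solution into a cohort, first deterministically (Section 3.1) and then at random (Section 3.2). We then show that both conversions are optimal in the worst case (Section 3.3) and study computation (Section 3.4).

### 3.1 Rounding KOWATE

A cohort of size $k$ faces two difficulties. It cannot give any unit a weight above $1/k$, and capping $V^*$ at that level costs at most a multiple of $\kappa k^2/\nu^2$. It also cannot use weights strictly between $0$ and $1/k$, and removing these costs at most a multiple of $\kappa\min\{1/k,D/k^2\}$. Balancing the two costs gives the following bound.

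**Theorem 3.1.** On every design there is a cohort $A$ such that

$$\mathfrak C(W^*,V^A)\le R_{\rm w}+\kappa\min\{6\nu^{-2/3},\,4\sqrt D/\nu\}.$$

Consequently,

$$R_{\rm s}\le R_{\rm w}+3\kappa\,(R_{\rm w}/\sigma^2)^{2/3}\qquad\text{and}\qquad R_{\rm s}\le\Big(1+\rho\min\big\{\sqrt D,\tfrac32n^{1/3}\big\}\Big)R_{\rm w}.$$

No overlap is required. In particular, for fixed $\kappa$ and $\sigma$, the error of the best cohort tends to zero whenever that of KOWATE does.

### 3.2 Randomizing the cohort

For a deterministic cohort, the least favorable $g$ can point along the rounding error. A random cohort can spread that error over many directions.

**Theorem 3.2.** On every design one can draw an honest random cohort $A$ of size exactly $\lceil\sqrt\nu\rceil$ such that

$$\sup_{g\in\mathcal G}\mathbb E[(\hat\tau_{W^*}-\tau_A)^2\mid H]\le R_{\rm w}+4\kappa/\nu\le(1+\rho)R_{\rm w}.$$

Given $W^*$, the draw takes polynomially many arithmetic operations.

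The estimand is the effect in the cohort actually drawn. As in a randomized experiment, the guarantee averages over the draw. It need not hold conditionally on $A$.

### 3.3 Can these bounds be improved?

The next theorem shows that the dependence on $n$, $D$ and $\rho$ is sharp.

**Theorem 3.3.** There is an absolute constant $c>0$ such that, for all $n\ge72$, $D\ge32$ and $\kappa,\sigma>0$, some design with the linear kernel satisfies Assumption 2.2 and has

$$M_{\rm s}\ge c\rho\min\{\sqrt D,n^{1/3}\}\,R_{\rm w}.$$

Moreover, taking suprema over all designs and kernels with these parameters,

$$\sup\frac{R_{\rm s}}{R_{\rm w}}\asymp1+\rho\min\{\sqrt D,n^{1/3}\},\qquad \sup\frac{R_{\rm r}}{R_{\rm w}}\asymp1+\rho,$$

with absolute implied constants.

In the extremal design, the estimable population needs a large share of one scarce type of unit and a small share of each of many other types. Large cohorts run out of the scarce type, and small cohorts miss many of the others.

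### 3.4 Computing KOSATE

On a particular design, the best cohort may be much better than the rounded one. The next theorem shows that no efficient algorithm can always exploit this. Inputs are rational and algorithms are deterministic.

**Theorem 3.4.**

(a) Given the kernel matrix, the treatments and $\sigma^2$, one can find in polynomial time a pair $(W,A)$ with $\mathfrak C(W,V^A)\le(1+\frac32\rho n^{1/3})R_{\rm s}$. Given also $k$, one can find a pair with $|A|=k$ and $\mathfrak C(W,V^A)\le(1+\rho n/k)R_k$.

(b) There is an absolute constant $c>0$ with the following property. Fix rational numbers $\rho>0$ and $\alpha\in(0,1)$. Unless P = NP, no polynomial-time algorithm achieves either of the following on all sufficiently large linear-kernel designs with $\kappa/\sigma^2=\rho$:

1. returning a cohort with $M(V^A)\le c\rho n^{1/3}R_{\rm s}$;
2. given $k$ of order $n^\alpha$, returning a cohort of size $k$ with $M(V^A)\le c\rho(n/k)R_k$.

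Since $M(V^A)\le\mathfrak C(W,V^A)$ for every $W$, parts (a) and (b) match up to a constant factor.

## 4 Two Example Populations

In this Section, we show that the loss also occurs when the units are sampled independently.

### 4.1 Positivity and the quadratic Mahalanobis kernel

For an integer $m\ge4$, let $n=m^3$, $\delta=1/m$ and $p=8m^2$. The covariate is $X=(\xi,Z)$. The scalar $\xi$ takes each of the values $\pm1$ with probability $\delta^2/2$, and each of the values $\pm\delta$ with probability $(1-\delta^2)/2$. The vector $Z$ is uniform on $\{-1,1\}^p$ and independent of $(\xi,T)$. The propensity score is

$$\phi(X)=\begin{cases}1-\delta,&\xi\in\{-1,\delta\},\\ \delta,&\xi\in\{-\delta,1\}.\end{cases}$$

We take $\sigma=1$ and the kernel recommended by KS, with degree two and fixed hyperparameters:

$$\mathcal K(x,x')=\big(1+p^{-1}(x-\hat\mu_n)^\top\hat\Sigma_n^{-1}(x'-\hat\mu_n)\big)^2 .$$

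Here $\hat\mu_n$ and $\hat\Sigma_n$ are the sample mean and covariance.

**Theorem 4.1.** In this example, as $m\to\infty$,

$$R_{\rm w}=O_p(n^{-1}),\qquad R_{\rm r}=O_p(n^{-1}),\qquad R_{\rm s}=O_p(n^{-2/3}),$$

and $n^{2/3}M_{\rm s}$ is bounded away from zero in probability.

SATE, the effect on the treated and all trimmed effects are cohort effects. Since $\phi(1-\phi)$ is constant here, OWATE defined with the true propensity score equals SATE. KOWATE therefore has a polynomially smaller worst-case CMSE than any estimator of any of these estimands.

### 4.2 A single population

The preceding population changes with $n$. Some such feature is needed under strict overlap: for a fixed bounded kernel and a fixed population with $\phi$ bounded away from $0$ and $1$, normalized inverse probability weights already give $\mathfrak C=O_p(1/n)$ for SATE. Without positivity, one population suffices.

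**Theorem 4.2.** There are a fixed distribution of $(X,T)$, with countable support and without positivity, and a fixed bounded kernel such that, for every fixed $\sigma>0$, both $R_{\rm w}$ and $R_{\rm r}$ are $O_p(1/n)$, while for some $c>0$,

$$\mathbb P\big(M_{\rm s}\ge c\,(n\log^4n)^{-2/3}\big)\to1 .$$

## 5 Conclusion

Under a common bounded kernel and a fixed noise level, requiring a deterministic unweighted target can slow root-$n$ estimation to cube-root-$n$ estimation, and no further. The loss is bounded when the kernel has bounded rank. In practice, rounding the convex solution gives the best worst-case approximation guarantee available in polynomial time, up to a constant and assuming P ≠ NP. If a random cohort is acceptable, the loss is at most a factor $1+\rho$.

Our lower bounds concern the criterion of KS, in which the worst outcome function is chosen after the design. They do not assert slow convergence for each fixed outcome function. We have not determined the price for unrelated kernels in the two arms, or for a given smooth kernel in fixed dimension.

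---

# SUPPLEMENTARY MATERIAL

## 6 Related work

Crump et al. (2009) and Li et al. (2018) choose targets by asymptotic variance in a fixed population. Armstrong and Kolesár (2021) study conditional minimax estimation for a prescribed target. Tarr and Imai (2021) view support vector machine weights as a relaxation of a different balanced-subset problem, and assess the relaxation numerically. We know of no earlier sharp comparison between the best weighted and the best unweighted target under worst-case CMSE.

The closest positive results concern distribution compression. For bounded kernels, Riabiz et al. (2022) and Li et al. (2024) obtain equal-weight summaries whose kernel discrepancy exceeds that of the best simplex weights by about $n^{-1/2}$. Their summaries may repeat points. Our examples show that the corresponding error can be of order $n^{-1/3}$ when each unit counts at most once.

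Exact subset selection is NP-hard for kernel coresets (Joshi et al., 2011) and for synthetic designs (Doudchenko et al., 2021). Kalavasis et al. (2024) prove inapproximability for coarsened weighting estimators of a fixed estimand. Charikar et al. (2011) prove gap hardness for discrepancy, and our reduction follows their general strategy of encoding a bounded-occurrence gap problem as vector balance. Theorem 3.4 must also account for the variance penalty, the freely chosen estimator and the free cohort size. These determine the threshold $n^{1/3}$.

Our rounding tools come from earlier work. Capping weights at the square-root scale appears in Ionides (2008). Lemma 7.2 combines the flight phase of Deville and Tillé (2004) with the pipage rounding of Ageev and Sviridenko (2004). Lemma 7.3 is a fixed-size version of the Gram–Schmidt walk of Bansal et al. (2019), and its proof adapts the covariance analysis of Harshaw et al. (2024). Those authors and Kallus (2021) show how randomizing *treatment* lowers worst-case error. Here the same principle is applied to the estimand.

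## 7 Omitted proofs

### 7.1 Proof of Lemma 2.1

Apply the identity

$$\|a-x\|^2+\|b-x\|^2=\tfrac12\|a-b\|^2+2\|x-(a+b)/2\|^2$$

with $a=\mu(W^1)$, $b=\mu(W^0)$ and $x=\mu(V)$. Since $W/2\in\Delta_n$, it is an optimal target for $W$. Every $V\in\Delta_n$ has $1/n\le\|V\|_2^2\le1$. Finally, $R_{\rm w}\ge\sigma^2\|W^*\|_2^2=4\sigma^2/\nu$. ∎

### 7.2 Proof of Theorem 3.1

We may take $D$ to be the actual rank and assume $1\le D\le n$, since rank zero is trivial. For an integer $1\le k\le n$, let $\Delta_{n,k}=\{Q\in\Delta_n:\max_iQ_i\le1/k\}$.

**Lemma 7.1.** There is $Q\in\Delta_{n,k}$ with $\|\mu(Q-V^*)\|^2\le\kappa k^2/(4\nu^2)$.

*Proof.* Since $(x-1/k)_+\le kx^2/4$, lowering all entries of $V^*$ to at most $1/k$ removes mass at most $k/(4\nu)$. Redistribute that mass without exceeding the cap, which is possible because $k\le n$. Then $\|Q-V^*\|_1\le k/(2\nu)$. The claim follows from $\|\Phi_i\|\le\sqrt\kappa$. ∎

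**Lemma 7.2.** Given $Q\in\Delta_{n,k}$ and $V\in\Delta_n$, there is a cohort of size $k$ with

$$\|\mu(V^A-V)\|^2\le\|\mu(Q-V)\|^2+\kappa\min\{2/k,\,D/k^2\}.$$

For rational inputs it can be found in polynomial time.

*Proof.* Use linear programming to find a vertex $x$ of the nonempty polytope

$$\Big\{x\in[0,1]^n:\ \sum_ix_i=k,\ \mu(x)=k\mu(Q)\Big\}.$$

The equality constraints have rank at most $D+1$, so at most $D+1$ coordinates of $x$ are fractional. Hence $\sum_ix_i(1-x_i)\le\min\{k,D/2\}$. Define

$$F(x)=\|\mu(x-kV)\|^2+2\kappa\sum_ix_i(1-x_i).$$

If $x$ is not integral, it has two fractional coordinates $i,j$, because its sum is an integer. Along the direction $e_i-e_j$, the function $F$ is quadratic with leading coefficient $\|\Phi_i-\Phi_j\|^2-4\kappa\le0$. We can therefore move to an endpoint of the segment within $[0,1]^n$ without increasing $F$. This preserves the sum and makes another coordinate integral.

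After at most $n$ moves we reach some $\mathbf 1_A$ with $|A|=k$. Dividing $F(\mathbf 1_A)\le F(x)$ by $k^2$ proves the claim. ∎

Lemmas 2.1, 7.1 and 7.2 give, for each $k$, a cohort with

$$\mathfrak C(W^*,V^A)\le R_{\rm w}+\frac{\kappa k^2}{2\nu^2}+2\kappa\min\Big\{\frac2k,\frac D{k^2}\Big\}.$$

Take $k=\lceil\nu^{2/3}\rceil$ or $k=\lceil D^{1/4}\nu^{1/2}\rceil$. Both are at most $n$. Since $x\le\lceil x\rceil\le2x$ for $x\ge1$, the excess over $R_{\rm w}$ is at most $6\kappa\nu^{-2/3}$ or $4\kappa\sqrt D/\nu$, respectively. The remaining claims follow from $1/\nu\le R_{\rm w}/(4\sigma^2)$ and $\nu\le n$. ∎

### 7.3 Proof of Theorem 3.2

**Lemma 7.3.** For every $Q\in\Delta_{n,k}$ there is a random cohort of size $k$ with $\mathbb EV^A=Q$ and

$$\operatorname{Var}\Big(\sum_{i\in A}f(X_i)\Big)\le\kappa\|f\|^2\quad\text{for all }f\in\mathcal H .$$

*Proof.* Start from $x^0=kQ$. At step $t\ge1$, let $F_t$ be the set of fractional coordinates of $x^{t-1}$, and stop if it is empty. Otherwise $|F_t|\ge2$. Call $p_t=\min F_t$ the pivot.

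Let $d_t$ be $\Phi_{p_t}$ minus its projection onto the affine hull of $\{\Phi_i:i\in F_t\setminus\{p_t\}\}$. Then $\|d_t\|^2\le4\kappa$. Also $d_t=\mu(u^t)$ for a vector $u^t$ supported on $F_t$ with $u^t_{p_t}=1$ and $\sum_iu^t_i=0$.

Set $x^t=x^{t-1}+\zeta_tu^t$. Here $\zeta_t$ is one of the two endpoints of the interval $\{\zeta:x^{t-1}+\zeta u^t\in[0,1]^n\}$, drawn so that its conditional mean is zero. Each step solves one least-squares problem, preserves the sum and makes another coordinate integral. The martingale $x^t$ thus ends, within $n$ steps, at some $\mathbf 1_A$ with $|A|=k$ and $\mathbb E\mathbf 1_A=kQ$.

To bound the variance, let $L_0=\mathcal H$ and

$$L_t=\operatorname{span}\{\Phi_i-\Phi_j:\ i,j\in F_t\setminus\{p_t\}\}.$$

A pivot remains the pivot until it becomes integral, so these spaces decrease with $t$. By construction $d_t\perp L_t$. Let $s(t)$ be the first step with pivot $p_t$. If $s(t)>1$, then $F_t\subseteq F_{s(t)-1}\setminus\{p_{s(t)-1}\}$. Hence $d_t\in L_{s(t)-1}$ in all cases.

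Write $P_t$ for the projection onto $L_t$, and put $\beta_r=\|P_{r-1}f\|^2-\|P_rf\|^2$. These numbers are nonnegative, they sum to at most $\|f\|^2$, and $\beta_r$ is determined before $\zeta_r$ is drawn. The preceding paragraph gives

$$\langle f,d_t\rangle^2\le4\kappa\sum_{r=s(t)}^t\beta_r .$$

By orthogonality of martingale increments,

$$\operatorname{Var}\Big(\sum_{i\in A}f(X_i)\Big)=\mathbb E\sum_t\zeta_t^2\langle f,d_t\rangle^2\le4\kappa\,\mathbb E\sum_r\beta_r\sum_{t\ge r:\ p_t=p_r}\zeta_t^2 .$$

The inner sum is the quadratic variation of coordinate $p_r$ from step $r$ onward. That coordinate is a martingale ending in $\{0,1\}$. Given the history before step $r$, the inner sum therefore has expectation at most $1/4$. ∎

Apply Lemma 7.3 with $k=\lceil\sqrt\nu\rceil$ and the $Q$ of Lemma 7.1. Given $H$, the cohort is independent of the outcomes and $\mathbb E\tau_A=\tau_Q$. Since $\|g_1-g_0\|^2\le2$ on $\mathcal G$,

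$$\mathbb E[(\hat\tau_{W^*}-\tau_A)^2\mid H]\le\mathfrak C(W^*,Q)+\frac{2\kappa}{k^2}\le R_{\rm w}+\frac{\kappa k^2}{2\nu^2}+\frac{2\kappa}{k^2}\le R_{\rm w}+\frac{4\kappa}\nu .$$

Lemma 2.1 gives $4\kappa/\nu\le\rho R_{\rm w}$. ∎

### 7.4 Proof of Theorem 3.3

We use the following construction in three proofs. Assign each unit a vector $z_i$ in a Hilbert space. The *mirror design* has the linear kernel, with $X_i=(z_i,0)$ for treated units and $X_i=(0,z_i)$ for controls. For a nonempty set $B$ of units, let $\bar z_B$ be the mean of their vectors.

**Lemma 7.4.** In a mirror design:

(i) $M(V)\ge\|\mu(V)\|^2$ for every $V$, and $R_{\rm r}\ge D^{-1}\min_A\|\mu(V^A)\|^2$.

(ii) $\|\mu(V^A)\|^2\ge\|\bar z_B\|^2/4$, where $B$ is the larger of $A\cap\mathcal T$ and $A\cap\mathcal C$.

(iii) If $\sum W_iz_i=0$ within each arm and $\mu(V)=0$, then $\mathfrak C(W,V)=\sigma^2\|W\|_2^2$. In particular, this holds for $V=W/2$.

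*Proof.* For a unit vector $h=(h',h'')$, let $g_0(x',x'')=-\langle h',x'\rangle$ and $g_1(x',x'')=\langle h'',x''\rangle$. Then $g\in\mathcal G$ and $g_{T_i}(X_i)=0$ for every $i$. The law of the data is thus the same for all $h$, whereas $\tau_V=\langle h,\mu(V)\rangle$.

Averaging the squared error over $h=\pm\mu(V)/\|\mu(V)\|$ gives the first bound in (i), which is trivial if $\mu(V)=0$. For the second, take $h$ uniform on the unit sphere of the span of the $X_i$. For any realized $\hat\tau$ and $A$, the average of $(\hat\tau-\tau_A)^2$ over $h$ is at least $\|\mu(V^A)\|^2/D$.

For (ii), one block of $\mu(V^A)$ equals $(|B|/|A|)\bar z_B$. Part (iii) follows from the formula for $\mathfrak C$. ∎

Fix an integer $m\ge2$ and let $J=4m^2$. Define a probability vector on the types $0,\dots,J$ by $q_0=1/m$ and $q_l=(1-1/m)/J$ for $l\ge1$. A unit of type $l$ has $z=\sqrt{\kappa/2}\,(e_l-q)$, so $\|z\|^2\le\kappa$.

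Take a mirror design in which each arm has exactly $m$ units of type $0$ and at least $m$ units of every other type. Such a design exists for every $n\ge9m^3$, and its rank is $8m^2$.

In each arm, spread weight $q_l$ evenly over the units of type $l$. Lemma 7.4(iii) gives

$$R_{\rm w}\le\frac{2\sigma^2}m\sum_lq_l^2\le\frac{5\sigma^2}{2m^3}.$$

Now let $B$ be a nonempty subset of one arm, with vector of type frequencies $\hat q$.

- If $|B|\ge2m^2$, then $\hat q_0\le1/(2m)$, so $\|\hat q-q\|^2\ge1/(4m^2)$.
- If $|B|<2m^2$, then at least $J/2$ of the types $1,\dots,J$ are absent. Each has $q_l\ge1/(2J)$, so $\|\hat q-q\|^2\ge1/(8J)=1/(32m^2)$.

By Lemma 7.4, every cohort satisfies

$$M(V^A)\ge\|\mu(V^A)\|^2\ge\frac{\kappa}{256m^2}\ge\frac{\rho m}{640}R_{\rm w}.$$

Choosing $m=\lfloor\min\{\sqrt{D/8},(n/9)^{1/3}\}\rfloor\ge2$ proves the first claim. Choosing $m=2$, for which the rank is $32$, gives $R_{\rm r}\ge c\rho R_{\rm w}$ by Lemma 7.4(i). Both ratios in the theorem are always at least one, and Theorems 3.1 and 3.2 supply the upper bounds. ∎

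### 7.5 Proof of Theorem 3.4

**Part (a).** Convex quadratic programs with rational data can be solved in polynomial time. The first claim thus follows from the proof of Theorem 3.1 and $R_{\rm w}\le R_{\rm s}$.

For prescribed $k$, minimize $\mathfrak C(W,Q)$ over $\mathcal W\times\Delta_{n,k}$. The minimum is at most $R_k$. Apply Lemma 7.2 to the minimizer, with $V=W/2$. By Lemma 2.1, the objective increases by at most $4\kappa/k$. This is at most $(\rho n/k)R_k$, because $R_k\ge4\sigma^2/n$.

**Part (b).** We use the theorem of Petrank (1994) on bounded three-dimensional matching, in the following form. There are constants $b\in\mathbb N$ and $\varepsilon\in(0,1)$ such that, given a family of triples on $3N$ elements with each element in at most $b$ triples, it is NP-hard to distinguish these cases:

- YES: the family contains $N$ disjoint triples.
- NO: every disjoint subfamily has at most $(1-\varepsilon)N$ triples.

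We may assume that $N$ is large and that the number $J$ of triples satisfies $N\le J\le bN$. For a triple $e$, let $y_e=\mathbf 1_e-N^{-1}\mathbf 1\in\mathbb R^{3N}$. Then $\|y_e\|^2\le3$, and the vectors of a perfect matching sum to zero.

We first show that, in a NO instance, every multiset of $t\le3N/2$ triples satisfies

$$\Big\|\sum y_e\Big\|^2\ge\frac{\varepsilon t^2}{9bN}.\tag{7.1}$$

Let $\chi_u$ count how often element $u$ is covered. The left side equals $\sum_u(\chi_u-t/N)^2$. If $t\le N/2$, every term is at least $(t/N)^2$, which suffices.

Otherwise, call $u$ bad if $\chi_u\ne1$, and let $s$ be the number of bad elements. Each contributes at least $1/4$ to the sum. The chosen triples with no bad element are disjoint, and they cover at least $3N-(2b+1)s$ elements. Hence $s\ge\varepsilon N/b$. The sum is then at least $\varepsilon N/(4b)$, which gives (7.1).

*Free cohort size.* Let $m=\lceil\sqrt N\rceil$, $\kappa=4$ and $\sigma^2=4/\rho$. Form a mirror design in which each arm has $m$ copies of $(y_e,-m/N)$ for every triple $e$, and $m$ extra units with vector $(0,1)$. Then $n=2m(J+1)\asymp N^{3/2}$.

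In a YES instance, fix a perfect matching. Let $A$ contain, from each arm, one copy of each matched triple and all the extra units. Then $\mu(V^A)=0$. In each arm, give weight $1/\{m(N+m)\}$ to every copy of a matched triple and weight $1/(N+m)$ to every extra unit. Lemma 7.4(iii) gives

$$R_{\rm s}\le2\sigma^2\frac{N/m+m}{(N+m)^2}\le\frac{32}{\rho N^{3/2}}.$$

In a NO instance, let $B$ be a nonempty subset of one arm, with $t$ triple units and $r\le m$ extra units. The last coordinate of its sum is $r-mt/N$.

- If $r>2t$, that coordinate is at least $r-t\ge|B|/3$, so $\|\bar z_B\|^2\ge1/9$.
- If $r\le2t$ and $t>3N/2$, its absolute value is at least $mt/(3N)$. As $|B|\le3t$, we get $\|\bar z_B\|^2\ge1/(81N)$.
- If $r\le2t$ and $t\le3N/2$, then (7.1) and $|B|\le3t$ give $\|\bar z_B\|^2\ge\varepsilon/(81bN)$.

By Lemma 7.4(ii), every cohort in a NO instance has $\|\mu(V^A)\|^2\ge\varepsilon/(324bN)$. In a YES instance, an algorithm achieving item 1 would return a cohort with

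$$\|\mu(V^A)\|^2\le M(V^A)\le32c\,n^{1/3}N^{-3/2}.$$

For a small absolute $c$, this is below $\varepsilon/(324bN)$. Computing $\|\mu(V^A)\|^2$ would then distinguish the two cases.

*Prescribed cohort size.* Keep $\kappa$ and $\sigma$. Let each arm consist of $L=\lceil N^{1/\alpha-1}\rceil$ copies of every $y_e$, and set $k=N$. Then $n=2LJ$, $k\asymp n^\alpha$ and $n/k\le2bL$.

In a YES instance, let $A$ contain one treated copy of each matched triple. Let $W$ be uniform, in each arm, on all copies of the matched triples. Lemma 7.4(iii) gives $R_k\le8/(\rho NL)$. An algorithm achieving item 2 would therefore return a cohort with $\|\mu(V^A)\|^2\le16bc/N$.

In a NO instance, (7.1) and Lemma 7.4(ii) give $\|\mu(V^A)\|^2\ge\varepsilon/(36bN)$ whenever $|A|=N$. For small $c$, the cases are again distinguished. ∎

### 7.6 Proof of Theorem 4.1

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Let $G_i$ be independent positive semidefinite $N\times N$ matrices with $\|G_i\|\le R$ and $\sum_i\mathbb EG_i=\eta I$. Consider the event $\lambda_{\max}(\sum_iG_i)\ge a\eta$ if $a>1$, or the event $\lambda_{\min}(\sum_iG_i)\le a\eta$ if $0<a<1$. Its probability is at most

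$$N\,(e^{a-1}a^{-a})^{\eta/R}.\tag{7.2}$$

**Step 1: comparison with a fixed kernel.** The covariate has mean zero and covariance $\Sigma=\operatorname{diag}(\mathbb E\xi^2,I_p)$, where $\delta^2\le\mathbb E\xi^2\le2\delta^2$. Thus $\|\Sigma^{-1/2}X\|^2\le9m^2$. Apply (7.2) to the matrices $\Sigma^{-1/2}X_iX_i^\top\Sigma^{-1/2}$, for which $\eta/R=m/9$, with $a=1/2$ and $a=2$. Also, $\mathbb E\|\Sigma^{-1/2}\hat\mu_n\|^2=(p+1)/n\to0$. With probability tending to one, therefore,

$$\Sigma/4\preceq\hat\Sigma_n\preceq3\Sigma,\qquad\|\Sigma^{-1/2}\hat\mu_n\|\le1/2 .$$

Under the degree-one version of $\mathcal K$, the function $\alpha+\beta^\top x$ has squared norm $(\alpha+\beta^\top\hat\mu_n)^2+p\beta^\top\hat\Sigma_n\beta$. Since $8\le p\,\mathbb E\xi^2\le16$, on the event above this is within absolute constant factors of $\alpha^2+\beta_\xi^2+p\|\beta_Z\|^2$. The latter is the squared norm for the kernel $1+\xi\xi'+z^\top z'/p$.

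The two degree-one kernels are therefore comparable in the positive semidefinite order. By the Schur product theorem, so are their squares:

$$c\,\mathcal K^\circ\preceq\mathcal K\preceq C\,\mathcal K^\circ,\qquad\mathcal K^\circ(x,x')=(1+\xi\xi'+z^\top z'/p)^2,$$

for absolute constants $c,C>0$. Up to constants, we may compute norms and discrepancies using $\mathcal K^\circ$. Since $\mathcal K^\circ(X_i,X_i)\le9$, we may also take $\kappa=9C$.

**Step 2: upper bounds.** Call a unit *typical* if it received its more likely treatment. With probability tending to one, each arm has at least $m/3$ typical units with $|\xi|=1$ and at least $n/3$ typical units with $|\xi|=\delta$. In each arm, spread weight $\delta/(1+\delta)$ evenly over the first group and weight $1/(1+\delta)$ evenly over the second. Then

$$\|W\|_2^2\le2(3\delta^2/m+3/n)=12/n .$$

In both arms, the weighted means of $1,\xi,\xi^2$ are $1,0,\delta$.

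Given all the $(\xi_i,T_i)$, the features $\mathcal K^\circ(X_i,\cdot)$ are independent. Their conditional means are given by one quadratic polynomial in $\xi_i$. Hence, under $\mathcal K^\circ$, the vector $\mu(W^1-W^0)$ has conditional mean zero and expected squared norm at most $9\|W\|_2^2$. Since

$$\mathfrak C(W,W/2)=\tfrac12\|\mu(W^1-W^0)\|^2+\|W\|_2^2,$$

Markov's inequality gives $R_{\rm w}=O_p(1/n)$. Theorems 3.1 and 3.2 give the bounds on $R_{\rm s}$ and $R_{\rm r}$.

**Step 3: a hard direction for each cohort.** We construct, simultaneously for all $A$, a pair $g^A$ with bounded norm such that

$$|\tau_A(g^A)|\ge\delta/3,\qquad\max_A\sum_ig^A_{T_i}(X_i)^2=O_p(1).\tag{7.3}$$

The first inequality will hold for all $A$ on one event of probability tending to one.

Suppose first that $|A|\ge4m^2$. Take

$$g_1=(\xi+1)(\xi-\delta),\qquad g_0=-(\xi-1)(\xi+\delta).$$

These have bounded norm, and $g_1-g_0=2(\xi^2-\delta)$. With probability tending to one, at most $2m$ units have $|\xi|=1$. The mean of $\xi^2$ over $A$ is then at most $\delta/2+\delta^2\le3\delta/4$, so $|\tau_A|\ge\delta/2$.

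For typical units, $g_{T_i}(X_i)=0$. For the others, $|g_{T_i}(X_i)|\le2|\xi_i|$. The sum of squares in (7.3) does not depend on $A$ in this case, and its expectation is at most $4n\delta\,\mathbb E\xi^2\le8$.

Now suppose that $|A|<4m^2$. Let $\psi(z)=(\sqrt2/p)(z_jz_l)_{j<l}$, which is part of the standard feature vector of $\mathcal K^\circ$. For sign vectors,

$$\langle\psi(z),\psi(z')\rangle=(z^\top z'/p)^2-1/p .$$

The mean $\bar\psi_A$ over $A$ therefore satisfies

$$\|\bar\psi_A\|^2\ge1/|A|-1/p\ge\delta^2/8 .$$

Take $g_0=0$ and $g_1=\langle\bar\psi_A/\|\bar\psi_A\|,\psi(z)\rangle$. Its $\mathcal K^\circ$-norm is at most one, and $\tau_A=\|\bar\psi_A\|\ge\delta/3$.

For every such $A$, the sum of squares in (7.3) is at most $\lambda_{\max}(\sum_i\psi(Z_i)\psi(Z_i)^\top)$. Apply (7.2) with $N\le32m^4$, $R=1$ and $\eta=2n/p^2=1/(32m)$. This eigenvalue exceeds $5$ with probability at most $32m^4(e\eta/5)^5\to0$. This proves (7.3).

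**Step 4: two-point bound.** Suppose $g\in\mathcal G$ and $\sum_ig_{T_i}(X_i)^2\le1/4$. The outcome densities $f_\pm$ under $\pm g$ are Gaussian with identity covariance and means at distance at most one. Hence $\int\min(f_+,f_-)\ge1/2$. Since $\frac12\{(\hat\tau-\tau)^2+(\hat\tau+\tau)^2\}\ge\tau^2$, we obtain

$$M(V^A)\ge\tau_A(g)^2/2 .$$

Fix $\varepsilon>0$. By (7.3), there is $c_\varepsilon>0$ such that, with probability at least $1-\varepsilon-o(1)$, all the pairs $c_\varepsilon g^A$ meet these conditions. On that event $M_{\rm s}\ge c_\varepsilon^2\delta^2/18$. As $\delta^2=n^{-2/3}$, the theorem follows. ∎

### 7.7 Proof of Theorem 4.2

There are two families of types, with sampling probabilities $\pi$ and target probabilities $q$:

- scarce types $j\ge1$, with $q_j=2^{-j-1}$ and $\pi_j=a\,j^24^{-j}$;
- diffuse types $l\ge2$, with $q'_l=\pi'_l=b/(l\log^2l)$.

Choose $a$ and $b$ so that each family has total sampling probability $1/2$. Write $q$ and $\pi$ for the full probability vectors. Draw the type $L$ from $\pi$, and draw $T$ independently as a fair coin. Use the mirror design with $z=e_L-q\in\ell^2$, so that $\kappa=2$.

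**Upper bounds.** Let $r=q(L)/\pi(L)$. Then

$$\mathbb Er=1,\qquad\mathbb E[rz]=0,\qquad\mathbb Er^2=\frac12+\sum_j\frac1{4aj^2}<\infty .$$

Within each arm, it follows that $n^{-1}\sum r_i\to1/2$ in probability, $\sum r_i^2=O_p(n)$ and $\|\sum r_iz_i\|^2=O_p(n)$. Taking $W_i$ proportional to $r_i$ within each arm gives $\mathfrak C(W,W/2)=O_p(1/n)$. This bounds $R_{\rm w}$, and Theorem 3.2 bounds $R_{\rm r}$.

**Lower bound.** Choose $j$ with $2^j\le(n\log^4n)^{1/3}<2^{j+1}$, and set

$$k_0=4n\pi_j/q_j\asymp(n\log n)^{2/3}.$$

Since $n\pi_j\to\infty$, with probability tending to one at most $2n\pi_j$ units have scarce type $j$. On this event, let $B$ be any nonempty subset of one arm.

If $|B|\ge k_0$, the frequency of scarce type $j$ in $B$ is at most $q_j/2$. Hence

$$\|\bar z_B\|^2\ge q_j^2/4\asymp(n\log^4n)^{-2/3}.$$

If $|B|<k_0$, every type frequency in $B$ is either zero or greater than $1/k_0$. Each diffuse type with $q'_l\le1/(2k_0)$ then contributes at least $(q'_l)^2$ to $\|\bar z_B\|^2$. For a large constant $C$ and all large $n$, this includes every $l\ge l_0=\lceil Ck_0/\log^2k_0\rceil$. Therefore

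$$\|\bar z_B\|^2\ge\sum_{l=l_0}^{2l_0}(q'_l)^2\asymp\frac1{k_0\log^2k_0}\asymp(n\log^4n)^{-2/3}.$$

Parts (i) and (ii) of Lemma 7.4 complete the proof. ∎
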